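\documentclass[aps,pra,twocolumn]{revtex4}

\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\braopket}[3]{\langle #1 | #2 | #3 \rangle}
\newcommand{\proj}[1]{| #1\rangle\!\langle #1 |}
\newcommand{\KL}[2]{S(#1\|#2)}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}
\def\Id{1\!\mathrm{l}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{How many experimentalists can one measurement keep honest?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blume-Kohout and Hayden showed how to pay an experimentalist so that
misreporting a quantum state costs her the relative entropy. We determine
how far this extends to $K$ experimentalists who report full-rank states
of dimension $d$ and are all paid from one measurement on one copy. The
expected rewards can always be preserved, but the payments grow noisier.
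For $d\geq3$, the smallest possible worst-case variance of an
experimentalist's pay, computed in the state she reports, is of order
$\ln^2d+K$ when $K\leq d$ and of order $d\ln^2(2K/d)$ when $K\geq d$.
Thus $n$ qubits can serve on the order of $n^2$ experimentalists, and no
more, at a constant-factor cost in variance. We obtain the leading
constants for $K\ll\ln^2d$ and for $K\gg d$. We also find the optimal
order of bounded payments that charge a liar her squared trace distance.
\end{abstract}

\maketitle

Several laboratories characterize the same photon source, and each hands
its sponsor a density matrix. The sponsor wants to pay them so that none
gains by shading its report. For one laboratory, Blume-Kohout and
Hayden~\cite{BKH} solved this problem with their ``honest experimentalist
reward scheme'' (HERS): measure in the eigenbasis of the reported state
$\sigma$, and pay the logarithm of the observed eigenvalue. Someone who
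believes that the state is $\rho$ then expects to forfeit the relative
entropy $\KL{\rho}{\sigma}=\Tr\rho(\ln\rho-\ln\sigma)$. Classically the
number of forecasters is irrelevant, because one observed event scores
them all. The HERS measurement, however, is tailored to the report, and
reports that do not commute call for incompatible measurements.

We find the price of sharing one measurement among $K$ full-rank reports.
HERS payments have worst-case variance about $\frac14\ln^2d$ in large
dimension $d$, and auditing one report at random multiplies this by $K$.
We construct a scheme in which $K$ is \emph{added} to $\ln^2d$, up to
constant factors, and a second scheme whose variance grows only
polylogarithmically in $K$ once $K$ exceeds $d$. We then prove matching
lower bounds, valid for every single-copy measurement and payment rule
that deters lying as strongly as HERS.

\textbf{The Rival Experimentalists: }
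Bob employs $K$ experimentalists, who report states
$\sigma_1,\ldots,\sigma_K$ on $\mathbb{C}^d$, $d\geq2$. Throughout, all
reports and beliefs have full rank. A \emph{scheme} assigns to each list
of reports a POVM $E$ on one copy of the system, and real integrable
payments $R_1,\ldots,R_K$ that are functions of the outcome. Any coins
that Bob tosses count as part of the outcome. If experimentalist $k$
believes $\rho$, she expects to earn $\Tr\rho Z_k$, where
$Z_k=\int R_k\,\dd E$. We say that her payment \emph{implements} $Z_k$.

With her rivals' reports held fixed, $Z_k$ is a function of her own, and
reporting $\sigma$ costs her
\begin{equation}
\Lambda_k(\rho:\sigma)=\Tr\rho\,[Z_k(\rho)-Z_k(\sigma)].
\end{equation}
We call a scheme \emph{fully deterrent} if
$\Lambda_k(\rho:\sigma)\geq\KL{\rho}{\sigma}$ for all $k$, $\rho$ and
$\sigma$, whatever the rivals report. We do not impose the likelihood
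principle of Ref.~\cite{BKH}. Our constructions do not obey it, and our
lower bounds do not need it.

An honest experimentalist regards her pay as a lottery governed by the
state she reported. The \emph{risk} of a scheme is the supremum, over $k$
and over all lists of reports, of the variance of $R_k$ in the state
$\sigma_k$. It controls how many independent rounds are needed before her
average pay is close to its expectation. Let $V(K,d)$ be the infimum of
the risk over fully deterrent schemes.

The risk of HERS is the largest possible variance of $\ln\sigma$ in the
state $\sigma$. Reeb and Wolf~\cite{RW} showed that this equals
\begin{equation}\label{eq:N}
N(d)=\max_{0<s<1/2}s(1-s)\ln^2\frac{(1-s)(d-1)}{s},
\end{equation}
and that $0<N(d)-\frac14\ln^2(d-1)<1$. If all states were diagonal in one
basis, Bob could achieve $N(d)$ for every $K$.

\textbf{Tests can be combined}:
Fix the reports. Suppose that Bob has several tests, and that for every
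$k$ the $i$th test implements $Z_k^i$ with variance at most $a_i^2$ in the
state $\sigma_k$. Let him run test $i$ with probability
$p_i=a_i/\sum_ja_j$ and pay
\[
\frac{R_k^i-\Tr\sigma_kZ_k^i}{p_i}+\sum_j\Tr\sigma_kZ_k^j .
\]
This implements $\sum_iZ_k^i$ with variance at most
$\sum_ia_i^2/p_i=(\sum_ia_i)^2$. Bounds on standard deviations therefore
add, even for incompatible tests.

One test will be used twice. Given Hermitian operators $B_1,\ldots,B_K$,
Bob makes a \emph{spot check} by choosing $j$ uniformly, measuring $B_j$,
and fining experimentalist $j$ alone $K$ times the result. This implements
$-B_k$ with variance at most $K\Tr\sigma_kB_k^2$.

\textbf{A few rivals come free}:
Bob can save a great deal by comparing each report with the consensus.
What is common to all reports needs to be measured only once. To control
what is left, we use the derivative of the logarithm at $A>0$,
\[
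D_A(B)=\int_0^\infty(A+t)^{-1}B(A+t)^{-1}\,\dd t .
\]
This is a positive linear map, with $D_A(A)=\Id$ and
$\Tr[AD_A(B)]=\Tr B$.

\begin{lemma}\label{lem:log}
If $A>0$ and $B\geq0$, then
\begin{equation}
[\ln(A+B)-\ln A]^2\leq D_A(B).
\end{equation}
\end{lemma}

\textbf{Proof}: By the resolvent identity, $X=\ln(A+B)-\ln A$ equals
$\int_0^\infty(A+B+t)^{-1}B(A+t)^{-1}\dd t$. Write $B=B^{1/2}B^{1/2}$ and
apply the Cauchy--Schwarz inequality:
\[
|\braopket{\phi}{X}{\psi}|^2\leq
\braopket{\phi}{D_{A+B}(B)}{\phi}\,\braopket{\psi}{D_A(B)}{\psi}.
\]
Since $D_{A+B}(B)\leq D_{A+B}(A+B)=\Id$, maximizing over unit vectors
$\phi$ gives
$\braopket{\psi}{X^2}{\psi}\leq\braopket{\psi}{D_A(B)}{\psi}$. \qed

Define the consensus $\tau=\frac1K\sum_j\sigma_j+\Id/d$, and let
\begin{align*}
A_k&=\ln(\tau+\sigma_k)-\ln\tau,\\
B_k&=\ln(\tau+\sigma_k)-\ln\sigma_k .
\end{align*}
Then $\ln\sigma_k=\ln\tau+A_k-B_k$, and Lemma~\ref{lem:log} gives two
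bounds that do not involve the dimension:
\begin{align}
\sum_jA_j^2&\leq D_\tau\Big(\sum_j\sigma_j\Big)\leq K\Id,\label{eq:A}\\
\Tr\sigma_kB_k^2&\leq\Tr[\sigma_kD_{\sigma_k}(\tau)]=2.\label{eq:B}
\end{align}
Bob combines three tests:
\begin{enumerate}
\item He measures $\ln\tau$ and pays everyone the result. The spectrum of
$\tau$ lies in $[1/d,1+1/d]$, so the standard deviation is at most
$\frac12\ln(d+1)$.
\item He draws independent uniform signs $\xi_j=\pm1$, measures
$Y_\xi=\sum_j\xi_jA_j$, and pays experimentalist $k$ the result times
$\xi_k$. Averaging over the signs turns $\xi_kY_\xi$ into $A_k$ and
$Y_\xi^2$ into $\sum_jA_j^2$. By Eq.~(\ref{eq:A}), this implements $A_k$
with variance at most $K$.
\item He makes a spot check with the $B_k$. By Eq.~(\ref{eq:B}), the
variance is at most $2K$.
\end{enumerate}
The combination implements $\ln\sigma_k$ for every $k$. Each
experimentalist expects exactly what HERS would pay her, and
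\begin{equation}\label{eq:few}
\sqrt{V(K,d)}\leq\tfrac12\ln(d+1)+(1+\sqrt2)\sqrt K .
\end{equation}

\textbf{The Crowd of Experimentalists: }
When $K>d$, Bob does better by relying on a measurement that ignores the
reports. The \emph{uniform measurement} uses a Haar-random basis. Its
outcome is a unit vector $\psi$ with density
$d\braopket{\psi}{\rho}{\psi}$ relative to the uniform distribution. For
Hermitian $M$, the payment $(d+1)\braopket{\psi}{M}{\psi}-\Tr M$
implements $M$ with variance at most $3\Tr M^2$ in every state~\cite{HKP}.

For projectors we need something sharper. Let $P$ be a projector of rank
$r$, where $1\leq r<d$, and let $Q=\Id-P$ have rank $m=d-r$. Define
\[
\sigma_P(s)=(1-s)\frac Pr+s\frac Qm,\qquad
\Delta_P=\frac Pr-\frac Qm .
\]
If $\omega$ is a density operator of any rank and $u=\Tr\omega P$, then
$d\Tr\omega\sigma_P(s)=\ell_s(u)$ and $d\Tr\omega\Delta_P=\delta(u)$,
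where
\[
\ell_s(u)=d\Big[\frac{(1-s)u}{r}+\frac{s(1-u)}{m}\Big],\qquad
\delta=\ell_0-\ell_1 .
\]
For uniformly distributed $\psi$, the overlap
$u=\braopket{\psi}{P}{\psi}$ has the $\mathrm{Beta}(r,m)$ distribution.
With expectation taken over that distribution, put
\begin{equation}
f_s=\delta^2/\ell_s,\qquad J_s=\Ex f_s(u).
\end{equation}
Thus $J_s$ is the Fisher information about $s$ that the uniform
measurement extracts from $\sigma_P(s)$. The following facts are proved
in Appendix~\ref{app:J}.

\begin{lemma}\label{lem:J}
Let $0<s<1$.
(i) $J_s\geq4/(d+2)$.
(ii) $J_s\leq J_0/(1-s)$ and $J_s\to J_0$ as $s\to0$, where
$J_0=d/[(r-1)m]$, read as $\infty$ if $r=1$.
(iii) If $d=2$ and $s\leq\frac12$, then $J_s=2\ln(1/s)+O(1)$.
\end{lemma}

The largest value of $1/J_0$ is attained at $r=\lceil d/2\rceil$, and is
\begin{equation}
c_d=\frac{\lfloor(d-1)^2/4\rfloor}{d}\geq\frac{d-2}{4}.
\end{equation}

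Now apply the uniform measurement to any $\rho$, and let $s'=\Tr\rho Q$.
Averaging $\rho$ over the unitaries that commute with $P$ does not change
the distribution of $u$, and turns $\rho$ into $\sigma_P(s')$. Hence $u$
has density $\ell_{s'}=\ell_s-(s'-s)\delta$ relative to
$\mathrm{Beta}(r,m)$. Since $\Ex\delta=0$, the payment
\begin{equation}\label{eq:score}
s-\frac{\delta(u)}{J_s\,\ell_s(u)}
\end{equation}
has mean $s'$. It therefore implements $Q$, and its variance is $1/J_s$
in every state with $\Tr\rho Q=s$.

Suppose that $\kappa=K/d\geq1$. For a report $\sigma$ and $t\leq1$, let
$Q_t$ project onto the eigenvalues of $d\sigma$ that are less than $t$.
Then $Q_t\neq\Id$ and $\Tr\sigma Q_t\leq t$. Checking one eigenvalue at a
time shows that
\[
\ln(d\sigma)=M-\int_{1/\kappa}^1Q_t\,\frac{\dd t}{t}-B,
\]
where $M=\ln_+(d\sigma)$, $B=\ln_+[(\kappa d\sigma)^{-1}]$, and
$\ln_+y=\max(\ln y,0)$. Because $(\ln_+y)^2\leq y$, we have
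$\Tr M^2\leq d$ and $\Tr\sigma B^2\leq1/\kappa$.

Bob implements the first two terms for everyone with one uniform
measurement, using Eq.~(\ref{eq:score}) for each $Q_t$. He implements the
last by a spot check, whose variance is at most $K/\kappa=d$. After
subtracting $\ln d$ he has again implemented every $\ln\sigma_k$, and by
the triangle inequality
\begin{equation}\label{eq:crowd}
\sqrt{V(K,d)}\leq3\sqrt d+
\sup_\sigma\int_{1/\kappa}^1\sqrt{v_t}\,\frac{\dd t}{t}.
\end{equation}
Here $v_t=1/J_s$, evaluated at $m=\Tr Q_t$ and $s=\Tr\sigma Q_t$, and
$v_t=0$ if $Q_t=0$.

Lemma~\ref{lem:J}(i) gives $v_t\leq(d+2)/4$, so
$V=O(d\ln^2(2\kappa))$. To find the constant, fix $\epsilon>0$. For all
large $d$, $(d+2)/4\leq(1+\epsilon)c_d$. For the finitely many remaining
$d\geq3$, Lemma~\ref{lem:J}(ii) gives a $t_0(\epsilon)>0$ such that
$v_t\leq(1+\epsilon)c_d$ whenever $t\leq t_0$. The range $t>t_0$
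contributes at most $\sqrt d\ln(1/t_0)$ to the integral. As
$\kappa\to\infty$, therefore,
\begin{equation}\label{eq:crowd2}
V(K,d)\leq(1+o(1))\,c_d\ln^2\kappa,
\end{equation}
uniformly in $d\geq3$.

Qubits behave differently. If $d=2$ and $s$ is the smaller eigenvalue of
$\sigma$, the integral equals $a/\sqrt{J_s}$ with
$a=\min\{\ln\kappa,\ln\frac1{2s}\}$. Lemma~\ref{lem:J} gives
$J_s\geq\max\{1,2a-O(1)\}$, so $a^2/J_s\leq a/2+O(1)$ and
\begin{equation}\label{eq:qubit}
V(K,2)\leq(\tfrac12+o(1))\ln K .
\end{equation}

\textbf{Bob cannot do better}:
A fully deterrent scheme need not implement $\ln\sigma_k$. It may use a
steeper reward, or add any operator that depends on the rivals' reports.
The next lemma covers all such schemes. For independent Haar-random
projectors $P_1,\ldots,P_K$ of rank $r$, let
\begin{equation}
\Phi=\max_{\|\psi\|=1}\sum_{k=1}^Kf_s\big(\braopket{\psi}{P_k}{\psi}\big).
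\end{equation}

\begin{lemma}\label{lem:lower}
Let $0<s<m/d$ and $L=\ln\frac{(1-s)m}{sr}$. The risk $v$ of every fully
deterrent scheme satisfies
\begin{equation}
v\geq L^2\max\Big\{s(1-s),\ \frac{K}{\Ex\Phi}\Big\}.
\end{equation}
\end{lemma}

\textbf{Proof}: We may assume that $v$ is finite.

1. Fix $k$, the rivals' reports, and $P$. Let
$z(t)=\Tr\Delta_PZ_k(\sigma_P(t))$. Since
$\sigma_P(t)-\sigma_P(t')=(t'-t)\Delta_P$,
\begin{multline}\label{eq:two}
\Lambda_k\big(\sigma_P(t):\sigma_P(t')\big)
+\Lambda_k\big(\sigma_P(t'):\sigma_P(t)\big)\\
=(t'-t)\,[z(t)-z(t')].
\end{multline}
Take $t=s$ and $t'=m/d$, so that $\sigma_P(t')=\Id/d$. The two
corresponding relative entropies add up to $(t'-t)L$. Hence
\begin{equation}\label{eq:slope}
\Tr\Delta_PZ_k(\sigma_P(s))\geq L+\Tr\Delta_PZ_k(\Id/d).
\end{equation}

2. Give each experimentalist an ordered orthonormal basis. Let $P_k$
project onto $r$ cyclically consecutive vectors of the $k$th basis, with
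independent uniform starting points. Let the reports be
$\sigma_k=\sigma_{P_k}(s)$, and put $z_k=\Tr\Delta_{P_k}Z_k$. The average
of $\Delta_{P_k}$ over the $k$th starting point is zero, and $Z_k(\Id/d)$
does not depend on that starting point. By Eq.~(\ref{eq:slope}), $z_k$
has average at least $L>0$. So $\sum_kz_k^2$ has average at least $KL^2$.

3. For each such list of reports, write Bob's POVM as
$\dd E=d\,\omega\,\dd\mu$. Here $\mu=(\Tr E)/d$ is a probability measure,
and $\omega$ is a density operator that depends on the outcome. Put
$u_k=\Tr\omega P_k$. In the state $\sigma_k$ the outcome has density
$\ell_s(u_k)$ relative to $\mu$. Since $\Delta_{P_k}$ is traceless,
\[
z_k=\int(R_k-\Tr\sigma_kZ_k)\,\delta(u_k)\,\dd\mu,
\]
and Cauchy--Schwarz gives $z_k^2\leq v\int f_s(u_k)\,\dd\mu$.

We bound this integral in two ways. First,
$f_s\leq\ell_0/(1-s)+\ell_1/s$, and $\ell_0(u_k)$ and $\ell_1(u_k)$ both
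integrate to $1$. Thus $z_k^2\leq v/[s(1-s)]$, which with step 2 gives the
first bound. Second, $f_s$ is convex, being the square of an affine
function divided by a positive affine function. So $\sum_kf_s(u_k)$ is
largest at a pure $\omega$, and $\sum_kz_k^2\leq v\Phi$. By step 2, $KL^2$
is at most $v$ times the average of $\Phi$ over starting points. This
holds for every choice of bases. Averaging it over independent
Haar-random bases gives $KL^2\leq v\,\Ex\Phi$. \qed

With $r=1$, the first bound and Eq.~(\ref{eq:N}) give $V(K,d)\geq N(d)$.
To use the second, we show that seeing $K\gg d$ random reports hardly
helps Bob to beat the uniform measurement. The proof is in
Appendix~\ref{app:net}.

\begin{lemma}\label{lem:net}
There is an absolute constant $C$ such that, for $d\geq2$,
$r=\lceil d/2\rceil$, $0<s\leq\frac1{10}$ and $0<\epsilon\leq\frac12$,
\begin{equation}
\Ex\Phi\leq(1+C\epsilon)KJ_s+\frac{C}{\epsilon s}\ln\frac1{\epsilon s}.
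\end{equation}
\end{lemma}

Take first $s=\frac1{10}$ and $\epsilon=\frac12$. Then $L>1$, and
$J_s=O(1/d)$ by Lemma~\ref{lem:J}. Hence
\begin{equation}\label{eq:min}
V(K,d)\geq K/\Ex\Phi=\Omega(\min\{K,d\}).
\end{equation}
For large $\kappa$, take instead $\epsilon=1/\ln\kappa$ and
$s=(\ln\kappa)^3/\kappa$. The last term in Lemma~\ref{lem:net} is then at
most $CK/(d\ln\kappa)$, which is $o(KJ_s)$ by Lemma~\ref{lem:J}(i). Also
$L=(1-o(1))\ln\kappa$. So, uniformly in $d$,
\begin{equation}\label{eq:big}
V(K,d)\geq(1-o(1))\,\frac{\ln^2\kappa}{J_s}.
\end{equation}
Here $J_s\leq(1+o(1))/c_d$ for $d\geq3$, and $J_s=(2+o(1))\ln K$ for
$d=2$. This matches Eqs.~(\ref{eq:crowd2}) and (\ref{eq:qubit}). When
$\kappa\geq1$ is bounded, Eq.~(\ref{eq:min}) matches
Eq.~(\ref{eq:crowd}). When $K\leq d$, Eq.~(\ref{eq:min}) and $V\geq N(d)$
together match Eq.~(\ref{eq:few}). We collect these bounds below, writing
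$\asymp$ for equality up to absolute constant factors.

\begin{theorem}[The rival experimentalists]\label{thm:main}
Let $V(K,d)$ be the infimum of the risk over fully deterrent single-copy
schemes for $K$ full-rank reports in dimension $d$.
\begin{enumerate}
\item For all $d\geq3$ and $K\geq1$,
\[
V(K,d)\asymp
\begin{cases}
\ln^2d+K,&K\leq d,\\
d\ln^2(2K/d),&K\geq d.
\end{cases}
\]
\item $V(1,d)=N(d)$ for $d\geq2$, so HERS is optimal for one
experimentalist. If $d\to\infty$ and $K=o(\ln^2d)$, then
$V(K,d)=(\frac14+o(1))\ln^2d$.
\item As $K/d\to\infty$, uniformly in $d\geq3$,
\[
V(K,d)=(1+o(1))\,\frac{\lfloor(d-1)^2/4\rfloor}{d}\,\ln^2\frac Kd .
\]
For qubits, $V(K,2)=(\frac12+o(1))\ln K$ as $K\to\infty$.
\end{enumerate}
All the upper bounds are achieved by randomly chosen projective
measurements, with expected rewards exactly $\Tr\rho\ln\sigma_k$.
\end{theorem}

Bob gains only a constant factor by asking for less. Suppose he requires
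merely that $\Lambda_k\geq1-F$, where $F=\|\sqrt\rho\sqrt\sigma\|_1^2$ is
the fidelity. As $t'-t\to0$, the infidelity between $\sigma_P(t)$ and
$\sigma_P(t')$ is $(1+o(1))(t'-t)^2/[4t(1-t)]$, uniformly on $[s,m/d]$.
Dividing Eq.~(\ref{eq:two}) by $t'-t$ and summing over ever finer
partitions of this interval gives Eq.~(\ref{eq:slope}) with $L/2$ in place
of $L$. Every lower bound in Theorem~\ref{thm:main} survives, divided by
four.

The theorem also limits the original game. Ref.~\cite{BKH} remarks that
one fixed informationally complete POVM can ensure honesty. However,
\emph{no finite menu of POVMs is fully deterrent at finite risk}, even for
one experimentalist. Suppose that each report were assigned one of $n$
POVMs, with risk $v$. Facing $K$ reports, Bob could choose a POVM
uniformly from the menu, pay everyone her own expected reward, and add $n$
times the centered payment for those assigned to that POVM. This would
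give $V(K,d)\leq nv$ for all $K$, contradicting part 3.

\textbf{The Frugal Employer: }
Like HERS, the schemes above can levy arbitrarily large fines. Bounded
payments cannot charge the relative entropy, but they can charge the
lower bound on it given by Pinsker's inequality,
$\KL{\rho}{\sigma}\geq\frac12\|\rho-\sigma\|_1^2$. The classical cost and
the cost of sharing again add.

\begin{theorem}\label{thm:bounded}
Let $W(K,d)$ be the infimum of $\sup|R_k|$, the supremum being over $k$,
reports and outcomes, among schemes with
$\Lambda_k(\rho:\sigma)\geq\frac12\|\rho-\sigma\|_1^2$ for all $k$,
$\rho$, $\sigma$ and rival reports. For $d\geq2$ and $K\geq1$,
\begin{equation}
W(K,d)\asymp\ln d+\sqrt{\min\{K,d\}} .
\end{equation}
\end{theorem}

\textbf{Proof}:
1. For $\alpha>0$ and $T\geq0$ independent of $\sigma$, let
\[
Z(\sigma)=\ln(\alpha\sigma+T)+\alpha^{-1}\Tr[T\ln(\alpha\sigma+T)]\,\Id .
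\]
The resulting loss is
$\alpha^{-1}\KL{\alpha\rho+T}{\alpha\sigma+T}$. By Pinsker's inequality it
is at least $\frac{\alpha}{2(\alpha+\Tr T)}\|\rho-\sigma\|_1^2$. In both
choices below $\alpha+\Tr T\leq3\alpha$, so it suffices to implement $Z$
and triple the payments.

If $K\leq d$, take $\alpha=1+1/K$ and $T=\tau-\sigma_k/K$, which does not
depend on $\sigma_k$. Then $Z$ is $\ln\tau+A_k$ plus a scalar, and both
$\ln\tau$ and the scalar are $O(\ln d)$. The positive operators
\[
E_\xi=\frac{(\sqrt K\,\Id+Y_\xi)^2}{2^{K+1}K},\qquad\xi\in\{\pm1\}^K,
\]
sum to $(K\Id+\sum_jA_j^2)/2K\leq\Id$. Complete them to a POVM with one
unpaid outcome. Paying $\sqrt K\xi_k$ on outcome $\xi$ implements $A_k$.
Bob tosses a fair coin between this POVM and measuring $\ln\tau$, doubles
the payment, and adds the scalar. The total is $O(\ln d+\sqrt K)$.

If $K>d$, take $\alpha=d$ and $T=\Id$. Then $M=\ln(d\sigma+\Id)$ has
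$\Tr M^2\leq d$ by Lemma~\ref{lem:log}, and the scalar $\Tr M/d$ lies in
$[0,1]$. Every traceless Hermitian $X$ satisfies
$d\int|\braopket{\psi}{X}{\psi}|\,\dd\psi\geq\frac13\|X\|_2$
\cite{AE,MWW}. So the functional that sends the function
$d\braopket{\psi}{X}{\psi}$ to $\Tr XM$ has norm at most $3\sqrt d$ on a
subspace of $L^1(\dd\psi)$. By the Hahn--Banach theorem it is represented
by a payment $R(\psi)$ with $|R|\leq3\sqrt d$. Under the uniform
measurement this payment implements $M+c\Id$ for some $c$, and
$|c|\leq3\sqrt d+\|M\|\leq4\sqrt d$. Correcting the constant leaves
payments of size $O(\sqrt d)$.

2. Conversely, let a scheme obey the loss condition with $|R_k|\leq w$.
Take $r=\lceil d/2\rceil$ and $s=\frac1{10}$. Since $\|\Delta_P\|_1=2$,
Eq.~(\ref{eq:two}) gives Eq.~(\ref{eq:slope}) with $4(m/d-s)>0.9$ in place
of $L$. The rest of the proof of Lemma~\ref{lem:lower} is unchanged, and
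the risk is at most $w^2$. As in Eq.~(\ref{eq:min}),
$w^2=\Omega(\min\{K,d\})$.

Finally, fix the rivals' reports and let $G(\rho)=\Tr\rho Z_1(\rho)$, so
that $|G|\leq w$. For a projector $\Pi$ of rank $2^j$, put
$\rho_\Pi=\frac12(\Id/d+\Pi/2^j)$. If $\Pi=\Pi'+\Pi''$ is a split into
equal ranks, then $\rho_\Pi$ is the midpoint of $\rho_{\Pi'}$ and
$\rho_{\Pi''}$, and differs from each by $\frac12$ in trace norm.
Averaging the two losses for reporting $\rho_\Pi$ gives
\[
\tfrac12[G(\rho_{\Pi'})+G(\rho_{\Pi''})]-G(\rho_\Pi)\geq\tfrac18 .
\]
Passing repeatedly to the better half shows that
$2w\geq\frac18\lfloor\log_2d\rfloor$. \qed

Frongillo~\cite{Frongillo} characterized all truthful quantum scores for
one agent. He showed that a fixed informationally complete measurement can
reproduce the expected payments of any finite score, though not the
infinite fines that the logarithmic score attaches to singular reports.
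Estimation under the associated losses is studied in
Refs.~\cite{QTF,AlMasri}. Payments that depend on rivals' reports are
familiar from classical wagering mechanisms~\cite{Lambert}. To our
knowledge, the variance and payment size needed to score many quantum
reports at once had not been determined.

The closest quantitative results concern joint measurability. Any $K$
two-outcome measurements become compatible at visibility $1/\sqrt K$
\cite{BN,PSS}. Bluhm, Lancien and Nechita~\cite{BLN} showed that random
projectors of rank $d/2$ attain this order for $K\leq3d$, and they also
review the dimension-dependent bound of order $1/\sqrt d$. The term
$\min\{K,d\}$ in our theorems is the same phenomenon, and we use the same
random projectors. Those results concern bounded observables and multiply
their size by the inverse visibility. They do not give the additive law,
the growth beyond $K=d$, or the leading constants in
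Theorem~\ref{thm:main}.

Summing Fisher informations over competing tasks goes back to Gill and
Massar~\cite{GM}, and the variance of the logarithm is a known
Cram\'er--Rao bound for estimating entropic quantities~\cite{Hayashi}.
The operators $D_{A+B}(B)$ were used as measurement operators by Beigi and
Tomamichel~\cite{BT}. Lemma~\ref{lem:log} can also be derived from the
operator layer cake theorem of Cheng and Liu~\cite{CL}.

We have not found the leading constant of $V$ between the two regimes in
parts 2 and 3 of Theorem~\ref{thm:main}, and we have not treated
collective measurements on several copies. For one copy of $n$ qubits,
however, the threshold is settled: the risk stays within a constant factor
of its classical value precisely when $K=O(n^2)$.

\appendix

\section{The information in the uniform measurement}
\label{app:J}

We prove Lemma~\ref{lem:J}. Multiplying the $\mathrm{Beta}(r,m)$ density
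by $\ell_0$ or $\ell_1$ gives the $\mathrm{Beta}(r+1,m)$ or
$\mathrm{Beta}(r,m+1)$ density, respectively. Each has variance at most
$1/[4(d+2)]$, and their means differ by $\Ex[u\delta]=1/(d+1)$. Their
mixture, which has relative density $\ell_s$, therefore has variance
\[
\nu\leq\frac1{4(d+2)}+\frac1{4(d+1)^2}.
\]
Since $\Ex\delta=0$, Cauchy--Schwarz gives $(d+1)^{-2}\leq\nu J_s$. Thus
$1/J_s\leq(d+1)^2\nu\leq(d+2)/4$, which is (i).

Next, $f_0=\ell_0-2\ell_1+\ell_1^2/\ell_0$, so
\begin{align*}
J_0&=\frac{dr}{m^2}\,\Ex\frac{(1-u)^2}{u}-1\\
&=\frac{r(m+1)}{(r-1)m}-1=\frac{d}{(r-1)m},
\end{align*}
the integral diverging when $r=1$. The inequality
$\ell_s\geq(1-s)\ell_0$ gives $J_s\leq J_0/(1-s)$, and Fatou's lemma gives
$\liminf_{s\to0}J_s\geq J_0$. This proves (ii).

If $d=2$, then $u$ is uniform on $[0,1]$. With $y=2u-1$ and $b=1-2s$,
\[
J_s=2\int_{-1}^1\frac{y^2\,\dd y}{1+by}
=\frac2{b^3}\ln\frac{1-s}{s}-\frac4{b^2}.
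\]
The integral is bounded for $s\in[\frac14,\frac12]$, and the closed form
is $2\ln(1/s)+O(1)$ for $s\leq\frac14$. This proves (iii). \qed

\section{Tailoring a measurement to random reports}
\label{app:net}

We prove Lemma~\ref{lem:net} with a net whose mesh does not depend on $d$
or $K$. Let $x=u-r/d$. Then $\delta=d^2x/(rm)$, where
$4\leq d^2/(rm)\leq\frac92$, and $|\delta|\leq3$. On $[0,1]$, the affine
function $\ell_s$ takes values in $[2s,2]$ and has slope in $[0,2]$. For
$h=\delta/\sqrt{\ell_s}$, whose square is $f_s$, it follows that
\begin{gather}
8x^2\leq f_s\leq11x^2/s,\label{eq:f}\\
|h'|\leq\frac{9/2}{(2s)^{1/2}}+\frac{3}{(2s)^{3/2}}
\leq\sqrt2\,s^{-3/2}.\label{eq:h}
\end{gather}

Let $\mathbf{x}(\psi),\mathbf{h}(\psi)\in\mathbb{R}^K$ list the values of
$x$ and $h$ at $u=\braopket{\psi}{P_k}{\psi}$. Then
$\Phi=\max_\psi\|\mathbf{h}(\psi)\|^2$, and Eq.~(\ref{eq:f}) gives
$\|\mathbf{x}(\psi)\|\leq\sqrt{\Phi/8}$ for every unit vector $\psi$. If
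$\|\psi-\phi\|\leq\eta$, then
$\proj{\psi}-\proj{\phi}=t(\proj{a}-\proj{b})$ for unit vectors $a,b$ and
some $0\leq t\leq\eta$. Hence
\[
\|\mathbf{x}(\psi)-\mathbf{x}(\phi)\|
=t\|\mathbf{x}(a)-\mathbf{x}(b)\|\leq\eta\sqrt{\Phi/2},
\]
and Eq.~(\ref{eq:h}) gives
$\|\mathbf{h}(\psi)-\mathbf{h}(\phi)\|\leq\eta s^{-3/2}\sqrt\Phi$.

Choose $\eta=\epsilon s^{3/2}$, and fix an $\eta$-net $\mathcal{N}$ of the
unit sphere with $|\mathcal{N}|\leq(3/\eta)^{2d}$. For every choice of the
projectors,
\[
(1-\epsilon)^2\Phi\leq\max_{\phi\in\mathcal{N}}\|\mathbf{h}(\phi)\|^2 .
\]
For fixed $\phi$, $\|\mathbf{h}(\phi)\|^2$ is a sum of $K$ independent
copies of $f_s(u)$. By Jensen's inequality, for any $\lambda>0$,
\begin{equation}\label{eq:chernoff}
(1-\epsilon)^2\,\Ex\Phi\leq
\frac{\ln|\mathcal{N}|+K\ln\Ex e^{\lambda f_s}}{\lambda}.
\end{equation}
Set $\lambda=\epsilon sd/44$. Then
\[
\frac{\ln|\mathcal{N}|}{\lambda}\leq
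\frac{88}{\epsilon s}\ln\frac{3}{\epsilon s^{3/2}}
=O\Big(\frac1{\epsilon s}\ln\frac1{\epsilon s}\Big).
\]
Also $\lambda f_s\leq\epsilon dx^2/4$ by Eq.~(\ref{eq:f}). Using
$\ln y\leq y-1$, and $e^a-1\leq ae^a$ and $e^{\epsilon a}\leq1+\epsilon e^a$
for $a\geq0$, we get
\[
\frac{\ln\Ex e^{\lambda f_s}}{\lambda}\leq\Ex\big[f_se^{\lambda f_s}\big]
\leq J_s+\epsilon\,\Ex\big[f_se^{dx^2/4}\big].
\]
Since $(1-\epsilon)^{-2}\leq1+6\epsilon$, the lemma follows from
Eq.~(\ref{eq:chernoff}) once we show that the last expectation is
$O(J_s)$. For $d=2$ this is immediate, because $e^{dx^2/4}\leq2$.

For $d\geq3$ we have $\ell_s\geq u$, so $f_s\leq21x^2/u$. Dividing the
$\mathrm{Beta}(r,m)$ density by $u$ gives $(d-1)/(r-1)\leq3$ times the
$\mathrm{Beta}(r-1,m)$ density. Writing $\Ex'$ for expectation under the
latter,
\[
\Ex\big[f_se^{dx^2/4}\big]\leq63\,\Ex'\big[x^2e^{dx^2/4}\big]
\leq\frac{252}{d}\,\Ex'e^{dx^2/2}.
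\]
Marchal and Arbel~\cite{MA} proved that $\mathrm{Beta}(a,b)$ is
sub-Gaussian with variance proxy $1/[4(a+b+1)]$. Under $\Ex'$, therefore,
$y=u-\Ex'u$ satisfies $\Pr(|y|>t)\leq2e^{-2dt^2}$, and integrating this
tail gives $\Ex'e^{dy^2}\leq3$. Moreover
$|x-y|=m/[d(d-1)]\leq1/d$, so $dx^2/2\leq dy^2+1/d$. The expectation in
question is thus $O(1/d)$, which is $O(J_s)$ by
Lemma~\ref{lem:J}(i). \qed

\end{document}
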